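# WHEN ARE SUMS OF LATTICE RANDOM VECTORS EVENTUALLY LOG-CONCAVE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The e-log-concave (eLC) distributions on $\mathbb Z^d$ of Jankowski and Tian are not closed under convolution when $d>1$. We ask whether the sum of $n$ independent copies of a finitely supported lattice vector is nevertheless eLC for all large $n$. For $d=1$, Odlyzko and Richmond found a condition involving only the support. In every dimension, we attach a family of compound Poisson laws to the summand. It is necessary that these laws be eLC, and sufficient that they be strictly so. When the support spans a smooth polytope, this gives an exact criterion. For $d\le3$, it identifies the supports on which every distribution is eventually eLC. In the plane, the answer depends on continued fractions at the corners of the support, and in general on the probabilities as well. For example, the lazy simple random walk on $\mathbb Z^2$ is eventually eLC if and only if its holding probability is at least $1/(1+2\sqrt2)$.

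*Key words and phrases:* Compound Poisson distribution, continued fractions, convolution powers, local limit theorem, log-concave, multivariate counts.

## 1. Introduction

### 1.1. Totals of independent counts

Jankowski and Tian (2018) call a probability mass function (PMF) on $\mathbb Z^d$ *e-log-concave* (eLC) if its logarithm is the restriction of a closed concave function on $\mathbb R^d$. They develop maximum likelihood estimation over this class, and their Proposition 3 lists closure properties. Convolution is not among them. Yet multivariate counts are very often totals, as is their own example of the multinomial distribution.

Let $p$ be a PMF with finite support, and let $p^{*n}$ be its $n$-fold convolution. We say that $p$ is **eventually eLC** if $p^{*n}$ is eLC for all large $n$, and we ask which $p$ have this property. In statistical terms, we ask when enough aggregation makes the eLC model correctly specified. The central limit theorem does not settle this. It describes the centre of $p^{*n}$, whereas the shape constraint must hold at every point.

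### 1.2. Log-concavity of convolution powers

Convolution preserves log-concavity of densities (Prékopa (1973)) and of PMFs on $\mathbb Z$. The closest earlier result to ours is that of Odlyzko and Richmond (1985): a PMF on $\{0,\dots,L\}$ which is positive at $0,1,L-1$ and $L$ is eventually log-concave, whatever its other values.

For $d>1$, a sum of two eLC vectors can have holes in its support (Murota (2003, Example 3.15)). Fradelizi, Gavalakis and Rapaport (2024, Remark 12) point out that, for identically distributed eLC summands, such holes occur when $d\ge3$ but not when $d=2$. Khovanskii (1992) describes the support of $p^{*n}$ away from its boundary. These results concern only where $p^{*n}$ is positive. In a related direction, Barvinok (2007) proves approximate log-concavity for numbers of contingency tables, and Leake and Mohammadi Yekta (2026) obtain log-concavity along lines for numbers of solutions of unimodular systems. We know of no earlier version of the Odlyzko–Richmond theorem for the eLC class.

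In Section 2 we reduce the question, in every dimension, to the shape of certain compound Poisson laws, apart from a borderline case of equality. For smooth polytopes the support alone then decides, as it does on the line. Section 3 treats all polygons. Here a support may make eventual log-concavity impossible, automatic, or dependent on the probabilities, and we determine which occurs. Section 4 characterizes the automatic case for $d\le3$. Our arguments use compactness and give no explicit bound on $n$. All proofs are in the Appendix.

## 2. Convolution Powers in Higher Dimensions

Throughout, $p$ has finite support $A\subset\mathbb Z^d$, and $P=\operatorname{conv}A$.

### 2.1. Tilts and modes

Call a PMF $\nu$ *tame* if all its exponential moments are finite and the convex hull $C$ of its support is a polyhedron. Finitely supported laws are tame, as are compound Poisson laws with finitely many steps. A *tilt* of $\nu$ is a PMF proportional to $\nu(z)e^{t\cdot z}$. A point is *exposed* if it is the unique mode of some tilt. Consider the inequalities

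$$\nu(z)^m\ \ge\ \prod_{i=1}^m\nu(z_i),\qquad z,z_1,\dots,z_m\in\mathbb Z^d,\quad z_1+\dots+z_m=mz, \tag{2.1}$$

which are unaffected by tilting.

**Lemma 1.** *For a tame PMF $\nu$, the following are equivalent:* (i) *$\nu$ is eLC;* (ii) *all inequalities* (2.1) *hold;* (iii) *every lattice point of $C$ is a mode of some tilt.*

*The following are also equivalent to each other:* (ii′) *inequality* (2.1) *holds strictly whenever the $z_i$ lie in the support and are not all equal;* (iii′) *every lattice point of $C$ is exposed.*

Under (ii′) we call $\nu$ **strictly eLC**. Point masses and Poisson distributions are strictly eLC, and so are products of strictly eLC PMFs.

### 2.2. Boundary laws

Let $\ell$ be an affine function which is positive somewhere on $A$. Its *cap* and *rim* are

$$A_+=\{a\in A:\ell(a)>0\},\qquad A_0=\{a\in A:\ell(a)=0\}.$$

Fix $o\in A_+$. Let $V$ be the linear span of $A_+-o$, let $r=\dim V$, and let $\Pi$ be the quotient map from $\mathbb Z^d$ onto $\mathbb Z^d/(V\cap\mathbb Z^d)\cong\mathbb Z^{d-r}$.

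**Definition 1.** *For $\ell$ as above and any affine function $h$, the **boundary law** $\nu_{\ell,h}$ is the distribution of*

$$\sum_{a\in A_0}N_a\,\Pi(a-o),$$

*where the $N_a$ are independent Poisson variables with means $p(a)e^{h(a)}$.*

The choice of $o$ is immaterial. To interpret the definition, tilt $p$ so that, among $n$ summands, each point of the cap occurs many times and each point of the rim a bounded number of times on average. The sum is then nearly Gaussian along $V$, and the boundary law describes the remaining directions.

**Theorem 1.** *Let $p$ be a finitely supported PMF on $\mathbb Z^d$.*

1. *If $p^{*n}$ is eLC for infinitely many $n$, then every boundary law of $p$ is eLC.*
2. *If every boundary law of $p$ is strictly eLC, then $p^{*n}$ is strictly eLC for all large $n$.*

**Remark 1** (The borderline case). The theorem does not decide the case where all boundary laws are eLC but one is not strictly so. Both outcomes occur there, as we show after Theorem 3.

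For an example, let
$$A=\{(0,0,0),(1,1,0),(1,0,1),(0,1,1),(1,1,1)\}.$$
Every PMF on $A$ is eLC, since $A\subset\{0,1\}^3$. Also, $P$ is the union of three unimodular tetrahedra around the main diagonal, so no $p^{*n}$ has a hole in its support. However, the boundary laws for $\ell(x)=2-x_1-x_2-x_3$ charge $(0,0,0)$ and $(2,2,2)$ but not their midpoint. Hence no PMF with support $A$ is eventually eLC.

### 2.3. Smooth polytopes

A $d$-dimensional lattice polytope is *smooth* if the primitive edge vectors at each vertex form a basis of $\mathbb Z^d$. Intervals, boxes and products of standard simplices are smooth.

**Corollary 1.** *If $P$ is smooth, the following are equivalent.*

1. *The PMF $p^{*n}$ is eLC for some $n\ge1$.*
2. *For every vertex $v$ and every primitive edge vector $e$ at $v$, we have $p(v+e)>0$.*
3. *The PMF $p$ is eventually eLC.*

The case $d=1$ is the theorem of Odlyzko and Richmond. Products of simplices give a statistical example. In a multinomial contingency table of any order, with fixed positive cell probabilities, the one-way margins are jointly eLC once the total count is large enough.

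## 3. Convolution Powers in the Plane

Let $d=2$, and suppose that $P$ is a polygon. For a vertex $v$, let $K_v$ be the cone generated by $P-v$. The bounded edges of $\operatorname{conv}(K_v\cap\mathbb Z^2\setminus\{0\})$ form the *sail* at $v$. Let $u_0,\dots,u_s$ be its lattice points, in order. We use the following classical facts (Oda (1988, Section 1.6); Fulton (1993, Section 2.6)). The $u_i$ are the minimal generators of the semigroup $K_v\cap\mathbb Z^2$, consecutive ones form a basis of $\mathbb Z^2$, and

$$u_{i-1}+u_{i+1}=c_iu_i\qquad\text{for integers }c_i\ge2,\quad 0<i<s. \tag{3.1}$$

The $c_i$ are the *partial quotients* of the Hirzebruch–Jung continued fraction of the corner.

We say that $A$ *contains its sails* if $v+u_i\in A$ for all $v$ and $i$. This always holds if $A=P\cap\mathbb Z^2$. A *side* is the set of lattice points on one edge of a sail. Thus $u_i$ is an interior point of a side exactly when $c_i=2$. The *side law* of a side $S$ at $v$ is the distribution of $\sum_{u\in S}N_uu$, where the $N_u$ are independent Poisson variables with means $p(v+u)$. There are finitely many side laws.

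**Theorem 2.** *If $A$ does not contain its sails, then no $p^{*n}$ is eLC. Suppose that $A$ contains its sails.*

1. *If all side laws are strictly eLC, then $p$ is eventually eLC. If some side law is not eLC, then only finitely many $p^{*n}$ are eLC. One of these alternatives holds for Lebesgue-almost every $p$ with support $A$.*
2. *For all large $\kappa$, the PMF on $A$ proportional to $e^{-\kappa|a|^2}$ is eventually eLC.*
3. *If no partial quotient equals $2$, then every PMF with support $A$ is eventually eLC. Otherwise the uniform distribution on $A$ is not.*

The dependence on the probabilities first appears for a side with three points. That case can be solved exactly.

**Proposition 1.** *Let $\nu$ be the law of $N_-(1,-1)+N_0(1,0)+N_+(1,1)$, for independent Poisson variables with positive means $\lambda_-,\lambda_0,\lambda_+$. Then $\nu$ is eLC if and only if*
$$\lambda_0^2\ge2\lambda_-\lambda_+ .$$
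*It is strictly eLC if this inequality is strict. Under equality, $(1,0)$ is the only point of the support which is not exposed.*

For a three-point side $\{u_-,u,u_+\}$ at $v$, with midpoint $u$, put

$$D_1=p(v+u)^2-2p(v+u_-)p(v+u_+),\qquad D_2=p(v+u)^2-p(v)p(v+2u).$$

**Theorem 3.** *Suppose that $A$ contains its sails and that every side has at most three points. Then $p$ is eventually eLC if and only if each three-point side has either $D_1>0$, or $D_1=0$ and $D_2\ge0$. Otherwise only finitely many $p^{*n}$ are eLC.*

Consider the walk which stays in place with probability $\alpha\in(0,1)$ and moves to each of its four neighbours with probability $(1-\alpha)/4$. Every sail is a single three-point side, with $D_1=\alpha^2-(1-\alpha)^2/8$ and $D_2>D_1$. The walk is therefore eventually eLC if and only if

$$\alpha\ge\frac1{1+2\sqrt2}=0.261\ldots$$

On $\mathbb Z$, any positive holding probability suffices. The value $\alpha=1/5$ shows that a planar eLC distribution need not be eventually eLC.

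For Remark 1, let $A$ consist of the lattice points of the triangle with vertices $(0,0)$ and $(2,\pm2)$. Its only three-point side is at the origin. If $D_1=0$, the outcome is decided by the sign of $p(1,0)^2-p(0,0)p(2,0)$, which can be chosen freely.

## 4. Supports on Which the Probabilities Do Not Matter

Call a nonempty set $S\subset\mathbb Z^d$ *saturated* if its differences generate the group of all lattice points in their linear span. A *weak cap* of $A$ is a set $S$ with $A_+\subseteq S\subseteq A_+\cup A_0$, for some $\ell$ as in Section 2.2.

**Theorem 4.** *Let $A\subset\mathbb Z^d$ be finite and nonempty. If every PMF with support $A$ is eventually eLC, then every weak cap of $A$ is saturated. For $d\le3$ the converse holds.*

The condition involves finitely many subsets of $A$. We do not settle the converse for $d\ge4$.

## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 1

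Jensen's inequality gives (i)⇒(ii), and (iii′)⇒(ii′) follows by tilting. Under (iii), each lattice point of $C$ has an affine majorant of $\log\nu$ which touches there. The infimum of these majorants on $C$, extended by $-\infty$, is a closed concave extension. This gives (i).

Assume (ii). Let $z$ be a lattice point in the relative interior of a face $F$ of $C$, possibly $F=C$. The function
$$t\mapsto\max_{y\in F\cap\mathbb Z^d}\{\log\nu(y)+t\cdot(y-z)\}$$
is locally a maximum of finitely many affine functions, by tameness. It is coercive on the span of $F-z$, so it has a minimizer $t$. There, $z$ is a convex combination of the finite set $M$ of maximizing points $y$, and the weights can be taken rational. By (2.1), $z\in M$.

Under (ii′), $z$ is moreover a vertex of $\operatorname{conv}M$, and a small change in $t$ makes it the only maximizer in $F$. In either case, only finitely many points outside $F$ have tilted mass at least that of $z$. Adding to $t$ a large multiple of a linear functional maximized on $C$ exactly along $F$ removes them. This proves (iii) and (iii′). ∎

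### A.2. A Gaussian–Poisson local limit theorem

Tilting to move the mean to a given point, followed by Fourier inversion, is classical, and underlies the work of Odlyzko and Richmond (1985). We need a version in which different directions have different scales.

Fix a finite set $B\subset\mathbb Z^d\setminus\{0\}$ of *steps*. Given intensities $\lambda_a>0$ with sum less than $n$, let $\mu$ be the law of a sum of $n$ independent vectors, each equal to $a\in B$ with probability $\lambda_a/n$ and to $0$ otherwise. Its characteristic function is

$$\widehat\mu=(1+\psi/n)^n,\qquad \psi(\zeta)=\sum_a\lambda_a(e^{i\zeta\cdot a}-1).$$

We allow $n=\infty$, meaning $\widehat\mu=e^\psi$. We consider sequences $\mu_k$ of such laws and usually suppress $k$. A sequence is **regular** if the following conditions hold.

- **(R1)** We have $n\to\infty$, and $\sum_a\lambda_a\le(1-\epsilon)n$ for a fixed $\epsilon>0$.
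- **(R2)** Each $\lambda_a$ converges in $[0,\infty]$. Call $a$ *frequent* if the limit is infinite, and *rare* otherwise.
- **(R3)** In some basis $e_1,\dots,e_d$ of $\mathbb Z^d$ and for some $r\ge0$, the frequent steps include $e_1,\dots,e_r$ and lie in their span. Moreover, $\lambda_a=O(\lambda_{e_i})$ whenever $a_i\ne0$ and $i\le r$.

Write points as $(y,w)\in\mathbb Z^r\times\mathbb Z^{d-r}$, and steps as $a=(a',a'')$. The *limit law* $\nu$ is the compound Poisson law with steps $a''$, for $a$ rare, and the limiting intensities.

The first $r$ coordinates have mean $\bar y=\sum\lambda_aa'$ and covariance $\Sigma=\sum\lambda_aa'a'^T-\bar y\bar y^T/n$. Cauchy–Schwarz, (R1) and (R3) give

$$\epsilon\sum_a\lambda_a(\theta\cdot a')^2\le\theta^T\Sigma\theta\le\sum_a\lambda_a(\theta\cdot a')^2\asymp\sum_{i\le r}\lambda_{e_i}\theta_i^2. \tag{A.1}$$

In particular, $\Sigma^{-1/2}\to0$ and $|\Sigma^{-1/2}a'|=O(\lambda_a^{-1/2})$. For $x\in\mathbb R^r$, define the real function

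$$G(x,w)=\frac{\sqrt{\det\Sigma}}{(2\pi)^d}\int_{[-\pi,\pi]^d}\widehat\mu(\theta,\eta)\,e^{-i\theta\cdot(\bar y+\Sigma^{1/2}x)-i\eta\cdot w}\,d\theta\,d\eta .$$

It equals $\sqrt{\det\Sigma}\,\mu(y,w)$ at $x=\Sigma^{-1/2}(y-\bar y)$. Let $\varphi$ be the standard normal density on $\mathbb R^r$, with $\varphi=\det\Sigma=1$ if $r=0$.

**Lemma A.1.** *Along a regular sequence, $G(x,w)\to\varphi(x)\nu(w)$ uniformly, together with the first two derivatives in $x$.*

*Proof.* Substitute $\theta=\Sigma^{-1/2}\xi$. For finite $n$, write $1-|1+\psi/n|^2$ as a sum of nonnegative terms over pairs of values of one summand. Keeping only the pairs $\{0,e_i\}$ gives
$$|1+\psi/n|^2\le1-\frac{2\epsilon}n\sum_{i\le r}\lambda_{e_i}(1-\cos\theta_i).$$
By (A.1), $|\widehat\mu|\le e^{-c|\xi|^2}$ on the domain of integration, for a fixed $c>0$. The same bound follows directly when $n=\infty$.

Now fix $\xi$ and $\eta$. Then $\theta\to0$, while $\sum\lambda_a(\theta\cdot a')^2$ stays bounded. Taylor's formula gives
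$$\psi(\theta,\eta)=i\theta\cdot\bar y-\frac12\sum_a\lambda_a(\theta\cdot a')^2+\sum_{a\text{ rare}}\lambda_a(e^{i\eta\cdot a''}-1)+o(1).$$
For finite $n$, we have $(\theta\cdot\bar y)^2=O(n)$, and hence
$$n\log(1+\psi/n)=\psi+\frac{(\theta\cdot\bar y)^2}{2n}+o(1).$$
In all cases $\widehat\mu\,e^{-i\theta\cdot\bar y}\to e^{-|\xi|^2/2}\widehat\nu(\eta)$. The domains of $\xi$ exhaust $\mathbb R^r$, so dominated convergence with the weight $1+|\xi|^2$ proves the claim. ∎

**Lemma A.2.** *Tilt a regular sequence by $t=(\Sigma^{-1/2}\xi_k,\tau)$, where $\xi_k\to0$ and $\tau$ is fixed. The new sequence is regular, and its limit law is the tilt of $\nu$ by $\tau$. Its parameters satisfy $\Sigma^t\asymp\Sigma$ as quadratic forms, and $\Sigma^{-1/2}(\bar y^t-\bar y)\to0$.*

*Proof.* The new intensities are $\lambda_a^t=\lambda_ae^{t\cdot a}/Z$, where $Z=1+n^{-1}\sum\lambda_a(e^{t\cdot a}-1)$. For frequent $a$, we have $t\cdot a=o(\lambda_a^{-1/2})$. Since $\lambda_a\le n$, it follows that $Z=1+o(n^{-1/2})$, with $Z=1$ if $n=\infty$.

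Thus $\lambda^t_a-\lambda_a=o(\lambda_a^{1/2})$ for frequent $a$, and $\lambda_a^t=\lambda_ae^{\tau\cdot a''}+o(1)$ for rare $a$. All assertions follow from (A.1) and the two estimates after it. ∎

**Lemma A.3.** *Let $\mu_k$ be regular, and let $z_k=(y_k,w_k)$ be lattice points whose distance from the mean of $\mu_k$ tends to zero. Then $w_k$ eventually equals the mean $w$ of $\nu$. If $w$ is exposed for $\nu$, then $z_k$ is exposed for $\mu_k$ for all large $k$.*

*Proof.* The lattice points $w_k$ converge to the mean of $\nu$, which proves the first assertion. Put $x_k=\Sigma^{-1/2}(y_k-\bar y)$, so that $x_k\to0$. By Lemma A.2, we may tilt so that $w$ is the unique mode of $\nu$, and still have $x_k\to0$.

By Lemma A.1, $\log G(\cdot,w)$ is eventually strictly concave on the unit ball, and
$$\xi_k=-\nabla_x\log G(x_k,w)\to0.$$
Tilt $\mu_k$ by $(\Sigma^{-1/2}\xi_k,0)$, and let $(y_k',w_k')$ be any mode of the result. Apply Lemmas A.1 and A.2 to the tilted sequence. Its normalized mass at $z_k$ tends to $\varphi(0)\nu(w)$, the maximum of the limit function. The mass at the mode is no smaller. Hence $w_k'=w$ eventually, and $\Sigma^{-1/2}(y_k'-\bar y)\to0$.

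At points $(y,w)$, the tilted mass is proportional to $G(x,w)e^{\xi_k\cdot x}$. On the unit ball, this function has its unique maximum at $x_k$. Therefore $y_k'=y_k$ for large $k$. ∎

### A.3. Proof of Theorem 1

Call a cap *good* if every cap contained in it is saturated.

**Lemma A.4.** *If some cap is not saturated, then some boundary law with a good cap is not eLC.*

*Proof.* Take an unsaturated cap $S$ of least size. It has at least two points. Perturb its affine function to be injective on $A$ without changing $S$. Then subtract its least positive value on $A$, attained at $b$, say. The new rim is $\{b\}$, and the new cap $S\setminus\{b\}$ is good by minimality.

The differences of $S$ generate $(V\cap\mathbb Z^d)+\mathbb Z(b-o)$. Since $S$ is not saturated, $\Pi(b-o)$ is neither zero nor primitive. The boundary law therefore has holes in its support. ∎

**Lemma A.5.** *Let $n_k\to\infty$, and let $q_k=pe^{h_k}/n_k$ be PMFs, with $h_k$ affine. Suppose that $h_k(a)$ tends to $+\infty$, $h(a)$ or $-\infty$ according as $\ell(a)$ is positive, zero or negative. If the cap of $\ell$ is good, then for some $o\in A_+$ the laws $q_k^{*n_k}$, translated by $-n_ko$, have a regular subsequence with limit law $\nu_{\ell,h}$.*

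*Proof.* Order $A$ by decreasing $h_k$, breaking ties by a generic linear function. Pass to a subsequence along which this order is fixed. Every initial segment is a cap, and $A_+$ is one of them. Translate the first point $o$ to the origin. Then $q_k(0)\ge p(0)$, so (R1) and (R2) hold with $\lambda_a=n_kq_k(a)$.

Let $e_1,\dots,e_r$ be the points of $A_+$ which are not in the linear span of their predecessors. The initial segment ending at $e_j$ is saturated. By induction, $e_1,\dots,e_j$ is a basis of the lattice points in its span. Hence $e_1,\dots,e_r$ extends to a basis of $\mathbb Z^d$.

Each $a\in A_+$ is a combination of those $e_i$ which do not come after it, and for these $\lambda_a/\lambda_{e_i}\le p(a)/p(e_i)$. This gives (R3), with $\Pi$ the projection onto the last $d-r$ coordinates. ∎

*Proof of part 1.* First let $\nu_{\ell,h}$ have a good cap. Take $n_k\to\infty$ with $p^{*n_k}$ eLC, and choose $s_k\to\infty$ such that
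$$\sum_ap(a)e^{h(a)+s_k\ell(a)}=n_k.$$
Lemma A.5, with $h_k=h+s_k\ell$, yields a regular sequence of eLC laws. Let $y_k$ be a lattice point nearest to $\bar y$. Apply (2.1) to points $(y_k,w_i)$ and pass to the limit using Lemma A.1. This gives (2.1) for $\nu_{\ell,h}$.

Thus every boundary law with a good cap is eLC. By Lemma A.4, all caps are saturated, and so all are good. ∎

Part 2 follows from Lemma A.4 and the next statement, which we also use in the plane.

**Lemma A.6.** *Suppose that all caps are saturated. Let $n_k\to\infty$, and let $z_k\in n_kP$ be lattice points which are not exposed for $p^{*n_k}$. Then some boundary law has an unexposed lattice point $w$ in the convex hull of its support, and $\Pi(z_k-n_ko)=w$ for infinitely many $k$.*

*Proof.* The means of the tilts of a tame PMF fill the relative interior of the convex hull of its support (Barndorff-Nielsen (1978, Theorem 9.2)). Choose tilts $q_k=pe^{h_k}/n_k$ such that the mean of $q_k^{*n_k}$ is within $1/k$ of $z_k$.

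Pass to a subsequence along which every $h_k(a)$ converges in $[-\infty,\infty]$. At least one limit is $+\infty$. Let $A_0$ be the set where the limit is finite. Write $h_k=\ell_k+g_k$, where $\ell_k$ is affine and vanishes on $A_0$, and $g_k$ lies in a fixed complement of the space of such functions. Restriction to $A_0$ is injective on that complement, so $g_k$ converges to an affine function $h$.

The hypotheses of Lemma A.5 now hold with $\ell=\ell_{k_0}$, for one sufficiently large $k_0$. Lemma A.3 gives the conclusion, with $w$ the mean of $\nu_{\ell,h}$. ∎

### A.4. Proof of Corollary 1

At a given vertex, choose coordinates in which the vertex is $0$ and the primitive edge vectors are $e_1,\dots,e_d$. All points of $A$ then have nonnegative coordinates. The point $e_i$ lies in $nP$, and it has positive mass under $p^{*n}$ only if $e_i\in A$. Thus 1 implies 2. Clearly 3 implies 1.

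Assume 2. Given $\ell$, use these coordinates at a vertex maximizing $\ell$. After scaling, $\ell(a)=1-\sum t_ia_i$ with all $t_i\ge0$. Then $V$ is spanned by the $e_i$ with $t_i<1$, and a rim point satisfies $\sum_{i:t_i\ge1}a_i\le1$. Every boundary law is therefore a product of Poisson distributions and point masses. Theorem 1 gives 3. ∎

## Appendix B. Two Families of Compound Poisson Laws

### B.1. Differences of independent variables

The next proof adapts the rounding of Klartag and Lehec (2019), and the entropy and monotone coupling method of Gozlan et al. (2021), from two variables to $m$.

**Lemma B.1.** *Let $Y_0,\dots,Y_j$ be independent integer variables with tame, strictly eLC PMFs $f_0,\dots,f_j$. Then $(Y_1-Y_0,\dots,Y_j-Y_0)$ is strictly eLC.*

*Proof.* The PMF is $F(x)=\sum_k\prod_{i=0}^jf_i(x_i+k)$, with $x_0=0$, and it is tame. Let $x^1,\dots,x^m$ be points of its support whose average $x$ is a lattice point. Let $K_s$ be the quantile function, on $(0,1)$, of the law of $k$ proportional to $\prod_if_i(x_i^s+k)$. Writing $H$ for entropy, we have
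$$\log F(x^s)=H(K_s)+E\sum_i\log f_i(x_i^s+K_s),$$
and both terms are finite. Put
$$L_s=\left\lfloor\frac{K_1+\dots+K_m+s-1}m\right\rfloor,\qquad s=1,\dots,m.$$
For each $i$, the integers $x_i+L_s$ differ by at most one and have the same sum as the $x_i^s+K_s$. By concavity,
$$\sum_s\log f_i(x_i^s+K_s)\le\sum_s\log f_i(x_i+L_s). \tag{B.1}$$

For a nondecreasing integer-valued function $K$ on $(0,1)$,
$$H(K)=\iint_{\omega<\omega'}\frac{\mathbf 1\{K(\omega)\ne K(\omega')\}}{\omega'-\omega}\,d\omega'\,d\omega .$$
Indeed, if $\omega$ lies in a level interval with right endpoint $\beta$, the inner integral is $\log(1-\omega)-\log(\beta-\omega)$. Integrating over the level intervals gives the identity.

Suppose that $\sum_sK_s$ increases by $\Delta$ between $\omega$ and $\omega'$. At most $\min(m,\Delta)$ of the $K_s$ change. Exactly $\min(m,\Delta)$ of the $L_s$ change, since they increase in cyclic order. Hence $\sum H(K_s)\le\sum H(L_s)$. Together with (B.1) and the nonnegativity of Kullback–Leibler divergence, this gives
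$$\sum_s\log F(x^s)\le\sum_s\Big\{H(L_s)+E\sum_i\log f_i(x_i+L_s)\Big\}\le m\log F(x).$$

Under equality, every $L_s$ has the law proportional to $\prod_if_i(x_i+k)$. Being ordered, the $L_s$ then coincide almost surely. Strict concavity in (B.1) forces $x^s_i+K_s=x_i+L_1$ for all $i$ and $s$. Taking $i=0$ gives $K_s=L_1$, and so $x^s=x$. ∎

In particular, the difference of two independent Poisson variables is strictly eLC.

### B.2. Proof of Proposition 1

The quantity $\nu(1,0)^2-\nu(0,0)\nu(2,0)$ is a positive multiple of $\lambda_0^2-2\lambda_-\lambda_+$. This proves necessity, and shows that $(1,0)$ is not exposed under equality.

For the converse, tilt so that the means are $(1,b,1)$, with $b^2\ge2$. Then
$$\nu(k,j)\propto \frac{T(k,j)}{k!},\qquad T(k,j)=[y^j]\,(y^{-1}+b+y)^k .$$
Put $e=(1,0)$ and $g=(1,1)$. Triangulate the half-cone $0\le j\le k$ by translates of $\{0,e,g\}$ and $\{e,g,e+g\}$, and reflect in the axis $j=0$. Let $f$ be the piecewise linear interpolation of $\log\nu$. It is concave if it is concave across every interior edge. These conditions are

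$$\begin{aligned}
\nu(z)\,\nu(z+e+g)&\le\nu(z+e)\,\nu(z+g), &&\text{(I)}\\
\nu(z+g)\,\nu(z+2e)&\le\nu(z+e)\,\nu(z+e+g), &&\text{(II)}\\
\nu(z+e)\,\nu(z+2g)&\le\nu(z+g)\,\nu(z+e+g), &&\text{(III)}\\
T(k,1)&\le T(k,0), &&\text{(IV)}
\end{aligned}$$

for $z$ in the half-cone and $k\ge1$. Let $M_-,M_0,M_+$ be the conditional means of $N_-,N_0,N_+$ given that the sum is $z=(k,j)$. Then

$$M_0(z)=b\,\frac{\nu(z-e)}{\nu(z)},\qquad M_+(z)=\frac{\nu(z-g)}{\nu(z)}=j+M_-(z)=\frac{k+j-M_0(z)}2. \tag{B.2}$$

*Inequality* (I). By (B.2), it suffices that $M_-(k,j)$ be nondecreasing in $k$. The conditional probability that $N_-=i$ is proportional to $b^{-2i}/\{i!\,(j+i)!\,(k-j-2i)!\}$. The ratio of these weights at $k$ to those at $k+1$ is $k+1-j-2i$, which decreases in $i$. This proves (I). It is strict at $z=e$, because $M_-(2,1)=0<M_-(3,1)$.

*Inequalities* (II) *and* (III). We use total positivity of the reflected walk (see Karlin (1968)). On $j\ge0$ we have $T(k+1,\cdot)=T(k,\cdot)R$, where $R$ is tridiagonal with diagonal entries $b$ and off-diagonal entries $1$, except that $R(1,0)=2$. Its consecutive principal $2\times2$ minors equal $b^2-2$ at the boundary and $b^2-1$ elsewhere. Every other $2\times2$ minor is a product of nonnegative entries.

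For $0\le j<j'$, put
$$\Delta_k(j,j')=T(k,j)T(k+1,j')-T(k,j')T(k+1,j).$$
The only nonzero value at $k=0$ is $\Delta_0(0,1)=1$. By the Cauchy–Binet formula, $\Delta_{k+1}$ is obtained from $\Delta_k$ by multiplying by the matrix of $2\times2$ minors of $R$. Hence all $\Delta_k$ are nonnegative.

The minors which move a pair $(j,j+1)$ one place up or down are positive. So is the minor which keeps it in place, unless $j=0$ and $b^2=2$. Therefore $\Delta_k(j,j+1)>0$ for $0\le j\le k$, except when $(k,j)=(1,0)$ and $b^2=2$.

This proves (II), strictly except when $z=0$ and $b^2=2$. It also shows that $M_0(k,j)$ is nonincreasing in $j\ge0$. By (B.2), $M_+(k,j)$ is strictly increasing in $j$, which gives (III) strictly.

*Inequality* (IV). Each $T(k,\cdot)$ is symmetric and log-concave, being a convolution power of $(1,b,1)$. Strict inequality follows by induction from
$$T(k+1,0)-T(k+1,1)=(b-1)\{T(k,0)-T(k,1)\}+T(k,1)-T(k,2).$$

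Thus $f$ is concave. If $b^2>2$, every maximal domain of linearity lies in a parallelogram $z+\operatorname{conv}\{0,e,g,e+g\}$ or its reflection. All lattice points of such a parallelogram are extreme, so (ii′) of Lemma 1 holds.

If $b^2=2$, the only exceptional domains lie in $\operatorname{conv}\{0,2e,e+g,g\}$ or its reflection. Their only non-extreme lattice point is $e$. Hence (2.1) is strict at every $z\neq e$, and the proof of Lemma 1 shows that these points are exposed. ∎

We record one consequence. For the means $(2^{-1/2},1,2^{-1/2})$, each row has its unique maximum on the axis, by (IV). The masses on the axis are log-concave and proportional to $1,1,1,2/3,\dots$. Therefore

$$\text{the modes of this law are exactly }(0,0),\ (1,0),\ (2,0). \tag{B.3}$$

## Appendix C. Proofs for Sections 3 and 4

### C.1. Proof of Theorem 2

A sail lies in the triangle with vertices $0,u_0,u_s$, which is contained in $P-v$. Thus $nv+u_i\in nP$. Since $u_i$ is a minimal generator, this point has positive mass only if $v+u_i\in A$. This proves the first assertion. From now on, assume that $A$ contains its sails.

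*The boundary laws.* Given $\ell$, translate a vertex maximizing it to $0$. Scale so that $\ell=1-t$, where $t$ is linear and nonnegative on the cone at that vertex. If $r=2$, the boundary law is a point mass.

If $r=1$, exactly one sail point $u_i$ has $t(u_i)<1$, and $V=\mathbb Ru_i$. By (3.1), the sequence $t(u_j)$ is convex, so $t(u_j)>1$ whenever $|j-i|\ge2$. A rim point is thus a sum of copies of $u_i$ and at most one of $u_{i\pm1}$. Its image under $\Pi$ is $0$ or $\pm1$. The boundary law is a difference of two possibly degenerate Poisson variables, and is strictly eLC by Lemma B.1.

If $r=0$, then $t\ge1$ on the sail and $t\ge2$ at all other nonzero lattice points of the cone. The rim is empty, a single sail point, or a side. The first two cases give strictly eLC laws. In the third, $h$ agrees on the side with a linear function, so the boundary law is a tilt of the side law. Every side arises in this way. Theorem 1 now gives the first two statements of part 1.

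*Part 2.* We show that each side law is strictly eLC for large $\kappa$. In suitable lattice coordinates, the side is $\{(1,j):0\le j\le L\}$. Suppose that, along a sequence $\kappa\to\infty$, some lattice point $z_\kappa$ of its cone is not exposed. Tilt the side law so that its mean is within $1/\kappa$ of $z_\kappa$. The resulting intensities satisfy
$$\frac{\lambda_j^2}{\lambda_{j-1}\lambda_{j+1}}\to\infty,\qquad 0<j<L.$$

Pass to a subsequence along which the intensities converge in $[0,\infty]$ and have a fixed order. The two largest are adjacent, so after a reflection they are $\lambda_i\ge\lambda_{i+1}$. The display implies that $\lambda_{i-1}=o(\lambda_i)$, and that $\lambda_j=o(\lambda_{i+1})$ for $|j-i|\ge2$. The sequence is regular, with $n=\infty$ and basis $(1,i),(1,i+1)$. There are three cases.

- If $\lambda_{i+1}\to\infty$, then $r=2$ and the limit law is a point mass.
- If only $\lambda_i\to\infty$, then $r=1$ and the limit law is a difference of Poisson variables.
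- If $\lambda_i$ is bounded, then $r=0$ and the limit law is a product of two Poisson laws.

Each limit is strictly eLC, even if some intensities vanish. This contradicts Lemma A.3.

*The last statement of part 1.* For a given side and given points $z_i$ of the support of its law, not all equal, equality in (2.1) is a homogeneous polynomial equation in the probabilities on that side. It is not an identity, by the proof of part 2. Outside the countable union of the resulting null sets, every eLC side law is strictly eLC.

*Part 3.* If no partial quotient equals $2$, every side is a lattice basis, and every side law is a product of Poisson laws. Otherwise some side has an interior point $u$. With a common intensity $\lambda$, its side law satisfies $\nu(u)=\lambda\nu(0)$ and $\nu(2u)\ge\frac32\lambda^2\nu(0)$. This violates (2.1). ∎

### C.2. Proof of Theorem 3

For a three-point side, choose coordinates in which $v=0$, $u=(1,0)$ and $u_\pm=(1,\pm1)$. All other nonzero points of $A$ have first coordinate at least $2$. Counting the representations of $0$, $u$ and $2u$ gives

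$$p^{*n}(u)^2-p^{*n}(0)\,p^{*n}(2u)=p(0)^{2n-2}\left\{\binom n2D_1+nD_2\right\}. \tag{C.1}$$

If the stated condition fails, this is negative for all large $n$.

Suppose that the condition holds. By Section C.1 and Proposition 1, all boundary laws are eLC, so all caps are saturated by Lemma A.4. The only unexposed points in the supports of the boundary laws are the midpoints of sides with $D_1=0$. By Lemma A.6, for large $n$ every lattice point of $nP$ is exposed, except possibly the corresponding points $nv+u$.

Consider such a side, in the coordinates above. Tilt $p^{*n}$ by the factor
$$(k,j)\mapsto\left\{\frac{p(0)}{np(u)}\right\}^{k}\left\{\frac{p(u_-)}{p(u_+)}\right\}^{j/2}.$$
The tilted masses at $0$ and $u$ are equal. By (C.1), the mass at $2u$ is no larger. By Lemma A.1 with $r=0$, the tilted laws converge uniformly to the law in (B.3). Every other point therefore has smaller mass for large $n$, and $u$ is a mode. Lemma 1 shows that $p^{*n}$ is eLC. ∎

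### C.3. Proof of Theorem 4

If the cap $A_+$ is saturated and $R\subseteq A_0$, then $A_+\cup R$ is saturated exactly when the group $\Gamma_R$ generated by $\Pi(R-o)$ contains all lattice points in its span.

Suppose that every PMF with support $A$ is eventually eLC. All caps are saturated, by Theorem 1 and Lemma A.4. Fix $\ell$ and $R\subseteq A_0$. The boundary law satisfies (2.1) for every choice of positive intensities. Letting those outside $R$ tend to zero gives (2.1) for a compound Poisson law with steps $\Pi(R-o)$.

The support of this law lies in $\Gamma_R$ and contains every lattice point of the cone of these steps. Any lattice point in the span of $\Gamma_R$ enters that cone after adding a large integer multiple of the sum of the steps. It therefore belongs to $\Gamma_R$, and $A_+\cup R$ is saturated.

Conversely, let $d\le3$ and suppose that all weak caps are saturated. Consider the nonzero steps of a boundary law, and let $\rho$ be their rank. Any $\rho$ independent steps form a basis of the lattice points in their span. Fix one such basis $e_1,\dots,e_\rho$. All determinants of steps are then $0$ or $\pm1$, and so are all their coordinates. Up to sign, there is at most one further step:

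- If $\rho\le1$, there is none.
- If $\rho=2$, the candidates are $(1,1)$ and $(1,-1)$, whose determinant is $\pm2$.
- If $\rho=3$, then $r=0$ and the steps lie in a plane missing the origin, so their coordinates sum to $1$. The candidates are the permutations of $(1,1,-1)$. Any two of them, together with a suitable $e_i$, have determinant $\pm2$.

After reordering the basis and changing signs, the further step, if present, is $-(e_1+\dots+e_j)$. The boundary law is then the law of
$$(Y_1-Y_0,\dots,Y_j-Y_0,\ Y_{j+1},\dots,Y_\rho),$$
with $j=0$ if there is no further step. The $Y_i$ are independent, and each is a difference of two possibly degenerate Poisson variables. By Lemma B.1 each $Y_i$ is strictly eLC, and by the same lemma so is the displayed vector. Theorem 1 completes the proof. ∎

## References

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory.* Wiley, Chichester.

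Barvinok, A. (2007). Brunn–Minkowski inequalities for contingency tables and integer flows. *Adv. Math.* **211**, 105–122.

Fradelizi, M., Gavalakis, L. and Rapaport, M. (2024). On the monotonicity of discrete entropy for log-concave random vectors on $\mathbb Z^d$. arXiv:2401.15462.

Fulton, W. (1993). *Introduction to Toric Varieties.* Princeton University Press, Princeton, NJ.

Gozlan, N., Roberto, C., Samson, P.-M. and Tetali, P. (2021). Transport proofs of some discrete variants of the Prékopa–Leindler inequality. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* **22**, 1207–1232.

Jankowski, H. and Tian, Y. H. (2018). Estimating a discrete log-concave distribution in higher dimensions. *Statist. Sinica* **28**, 2697–2712.

Karlin, S. (1968). *Total Positivity.* Stanford University Press, Stanford, CA.

Khovanskii, A. G. (1992). Newton polyhedron, Hilbert polynomial, and sums of finite sets. *Funct. Anal. Appl.* **26**, 276–281.

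Klartag, B. and Lehec, J. (2019). Poisson processes and a log-concave Bernstein theorem. *Studia Math.* **247**, 85–107.

Leake, J. and Mohammadi Yekta, M. (2026). Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917.

Murota, K. (2003). *Discrete Convex Analysis.* SIAM, Philadelphia, PA.

Oda, T. (1988). *Convex Bodies and Algebraic Geometry.* Springer, Berlin.

Odlyzko, A. M. and Richmond, L. B. (1985). On the unimodality of high convolutions of discrete distributions. *Ann. Probab.* **13**, 299–306.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.
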